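\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,dsfont,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathds{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{notations}{Notation}

\title{Multilevel Monte-Carlo for computing the SCR and other nested expectations\\ at all dates for the price of one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the simultaneous estimation of the nested expectations $I_t=\E[h(\E[Y_t|\F_t])]$ at $T$ dates, for a convex Lipschitz function~$h$. The projected interest rate module of the SCR and the expected exposure profile of a portfolio have this form. Multilevel Monte-Carlo computes one $I_t$ with precision~$\varepsilon$ from about $\varepsilon^{-2}$ scenarios, and Alfonsi, Cherchali and Infante Acevedo~\cite{ACI} asked whether the dates can be treated together. For losses whose variation in time is bounded in a weak sense, we construct an estimator of the whole curve that costs $\min(T,1/\varepsilon)^{\frac{1-\eta}{1+\eta}}\varepsilon^{-2}$ scenarios up to logarithms, where $\eta\in[0,1]$ generalizes their regularity parameter. In the regular case $\eta=1$, all the dates thus cost as much as a single one, up to logarithms. No Markov property or regression is used, and $\eta$ need not be known. We prove that this cost is optimal, up to logarithms, among adaptive nested estimators for every~$\eta$. We also prove that no estimator of any kind attains the single-date exponent when $\eta<1$, and that for loss probabilities the worst-case cost is linear in the number of dates.
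\end{abstract}

\section{Introduction}

Under Solvency~II, an insurer has to calculate its Solvency Capital Requirement (SCR) today and to project it over the life of its business. The Own Risk and Solvency Assessment, the cost of capital and the choice of an asset allocation all depend on this projection. The object of interest is therefore a curve, the expected capital as a function of the date. Banks face the same problem with the expected exposure profile of a portfolio. Each point of such a curve is a nested expectation, since the capital at a future date is a nonlinear function of the prices at that date.

Alfonsi, Cherchali and Infante Acevedo~\cite{ACI} have shown that the multilevel Monte-Carlo method (MLMC) is well suited to this problem when the balance sheet is path-dependent. For the worst of several stress tests, they obtain one point of the curve with precision~$\varepsilon$ at cost $O(\varepsilon^{-2})$, under a condition that limits near ties through a parameter $\eta>0$. They draw their curves by running the algorithm once for each date, which costs $O(T\varepsilon^{-2})$ for $T$ dates, and they conclude by asking whether these calculations can be shared. The present work answers this question.

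The case of a single date has been studied extensively. Gordy and Juneja~\cite{GoJu} analysed nested simulation, and Broadie et al.~\cite{BrDuMo} adapted the number of inner samples to the scenario. The MLMC method~\cite{Giles1,Giles} was applied to nested expectations by Bujok et al.~\cite{BuHaRe}, to maxima by Giles and Goda~\cite{GiGo} and Haji-Ali and Spence~\cite{HaSp}, and to loss probabilities by Giles and Haji-Ali~\cite{GiHA}. For lower bounds and sharp logarithmic factors at one date, we refer to Lee and Valiant~\cite{LeVa}, Wang et al.~\cite{WBHJT}, Nguyen~\cite{Ng} and the preprints of Dewasurendra discussed in~\cite{Ng}. Less is known about several dates. One fixed weighted average of the $I_t$ can be computed by drawing the date at random, as for the credit valuation adjustment in~\cite{GHS}, but this gives neither the curve nor its peak. Regression gives all the dates, with an approximation error that is hard to control for path-dependent models~\cite{ACI}. Heinrich's multilevel method for parametric integrals~\cite{He} needs samples that depend regularly on the parameter, whereas here the conditioning itself changes with the date. We know of no earlier bound for general simulation models that improves on $T$ separate runs.

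Let us now set the framework. A scenario is a sequence $X=(X_1,\dots,X_{T+1})$ of random variables with values in Polish spaces. We set $\F_t=\sigma(X_1,\dots,X_t)$, and $\F_0$ is trivial. For $t\in\{1,\dots,T\}$, $Y_t$ is an $\R^P$-valued function of the whole scenario, for instance the losses caused by $P$ shocks applied at date~$t$. We want to compute
\begin{equation}\label{def_I}
I_t=\E[h(\zeta_t)],\qquad \zeta_t=\E[Y_t|\F_t],\qquad t=1,\dots,T.
\end{equation}
We can draw a primary scenario from the law of~$X$. Given a primary scenario and a date~$t$, we can draw a secondary scenario from the conditional law of $X$ given~$\F_t$. Drawing one scenario, or evaluating one $Y_t$ on one scenario, costs one unit. Calculations that only involve the known function~$h$ are not counted.

We write $|\cdot|$ for the $\ell^1$ norm of~$\R^P$ and $(e_p)$ for the canonical basis, and we measure the nonlinearity of $h$ at scale $a>0$ by
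$$\omega_a(x)=\max_{1\le p\le P}\{h(x+ae_p)+h(x-ae_p)-2h(x)\}.$$
Our assumptions are the following.
\begin{itemize}
\item[(A.1)] The function $h:\R^P\to\R$ is convex and $1$-Lipschitz, and $|Y_t|\le1$ for all~$t$.
\item[(A.2)] There is a known nondecreasing sequence $(b_t)$ such that, for $1\le s<t\le T$,
$$\E\big[|\E[Y_t-Y_s|\F_s]|\big]+\E\big[|Y_t-Y_s|^2\big]\le b_t-b_s .$$
We set $V=1+b_T-b_1$.
\item[(A.3)] There are $\eta\in[0,1]$ and $A\ge1$ such that $\E[\omega_a(\zeta_t)]\le Aa^{1+\eta}$ for all $t$ and all $a>0$.
\end{itemize}
Assumptions (A.2) and (A.3) always hold with $V\le 6T$, $\eta=0$ and $A=2$, so they serve to measure the difficulty of the problem. When $Y_t$ does not depend on~$t$, we have $V=1$, and $\zeta$ is an arbitrary bounded martingale which may jump at unknown dates. We will see that $V$ is also bounded independently of~$T$ for exposure profiles and for shocks on smooth diffusion models. The condition of~\cite{ACI} on near ties implies~(A.3) with the same~$\eta$, and (A.3) holds with $\eta=1$ for every $h$ as in~(A.1) when the $\zeta_t$ have uniformly bounded densities.

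Our main result is that, up to logarithmic factors, the cost of the whole curve by nested simulation is
\begin{equation}\label{def_cost}
\mathcal{C}=V^{1-\theta}\,\min(T,V/\varepsilon)^{\theta}\,\varepsilon^{-2},\qquad\text{where }\theta=\frac{1-\eta}{1+\eta}.
\end{equation}
Theorem~\ref{thm_upper} gives an estimator with this cost, and Theorem~\ref{thm_nested} gives the matching lower bound for all $\eta$ and all $1\le V\le T$. For $\eta=1$, the number of dates only enters through logarithms. The parameter~$\eta$ does not affect the exponent of MLMC at one date, but it determines the exponent for the curve. Theorem~\ref{thm_general} then deals with arbitrary estimators, which may branch scenarios repeatedly, use regression or choose their scenarios. It shows that $\eta=1$ is the exact threshold for the cost $\varepsilon^{-2}$. It also shows that loss probabilities cost $T\varepsilon^{-2}$ up to logarithms for $T$ up to order~$\varepsilon^{-2}$. We have not optimized the constants or the powers of the logarithm, and we report no numerical experiments. For arbitrary estimators and $\eta<1$, we do not determine the exact exponent.

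The principle behind the upper bound is that a small increment $I_t-I_s$ is cheap to estimate, even though the inner samples at the two dates are independent. As in the It\^o--Tanaka formula, we subtract from $h$ a tangent near~$\zeta_s$. What remains is nonnegative, and its mean is controlled by the increment itself. We refine a scenario with a probability proportional to an upper confidence bound on this remainder. Since increments add up, the total cost of a bisection of the dates is then under control. The adaptive choice of inner sample sizes goes back to~\cite{BrDuMo,GiHA}, and the random truncation of a telescoping sum to McLeish~\cite{McL} and Rhee and Glynn~\cite{RhGl}. The new point is to drive both by the convexity remainder between two dates.

Section~\ref{Sec_Math} presents the estimator and the lower bounds. Section~\ref{Sec_SCR} applies them to the standard formula. The technical proofs are gathered in Appendix~\ref{App}.

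\section{Mathematical analysis of Monte-Carlo estimators of $(I_t)$}\label{Sec_Math}

\begin{notations}
\begin{itemize}
\item The letters $C$ and $c$ denote positive constants that depend only on~$P$ and may change from line to line.
\item $B(x,a)$ is the closed $\ell^1$ ball with centre $x$ and radius~$a$. A tangent at $x$ is an affine function $\ell\le h$ such that $\ell(x)=h(x)$. Under (A.1), its slope belongs to $[-1,1]^P$.
\item For $x,y\in\R^P$ and $a>0$, we set
$$R_a(x,y)=\sup\big\{h(z)-\ell(z):\ \ell\text{ tangent at a point of }B(x,a),\ z\in B(x,a)\cup B(y,a)\big\}.$$
\end{itemize}
\end{notations}
\noindent The function $R_a$ is upper semicontinuous. By inclusion of balls, and since $h-\ell$ is $2$-Lipschitz, we have
\begin{equation}\label{R_prop}
R_a(x,y)\le R_{a+a'}(x',y')\ \text{ if }|x-x'|,|y-y'|\le a',\qquad 0\le R_a(x,y)\le2|x-y|+4a.
\end{equation}

\subsection{The multilevel estimator of an increment}

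We fix two dates $s<t$ and set
$$x=\zeta_s,\quad y=\zeta_t,\quad \mu=\E[Y_t-Y_s|\F_s],\quad v=\E[|Y_t-Y_s|^2|\F_s],\quad \Delta(s,t)=I_t-I_s+2(b_t-b_s).$$
Since $\E[y|\F_s]=x+\mu$, Jensen's inequality gives $I_t-I_s\ge-\E[|\mu|]\ge-(b_t-b_s)$. Therefore,
\begin{equation}\label{Delta_prop}
\Delta(s,t)\ge\max(b_t-b_s,|I_t-I_s|),\qquad \Delta(s,u)+\Delta(u,t)=\Delta(s,t)\ \text{ for }s<u<t.
\end{equation}

Let $\delta\in(0,1/2]$ be the precision required for $I_t-I_s$. We set
$$L=\lceil\log_2(20/\delta)\rceil,\qquad a_l=2^{-l},\qquad K_l=K_04^l,\qquad K_0=\lceil C\log(1/\delta)\rceil,$$
with $C$ large enough. We consider one primary scenario and, for each level $l\in\{0,\dots,L\}$, $K_l$ secondary scenarios from date~$s$ and $K_l$ from date~$t$. All of them are independent given the primary scenario. We denote by $\widehat x_l$, $\widehat\mu_l$ and $\widehat v_l$ the empirical means of $Y_s$, $Y_t-Y_s$ and $|Y_t-Y_s|^2$ on the first group, and by $\widehat y_l$ the empirical mean of $Y_t$ on the second group. We define
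$$q_l=R_{3a_l}(\widehat x_l,\widehat y_l)+2\big(|\widehat\mu_l|+\widehat v_l+a_l^2\big),$$
which belongs to $(0,30]$ by~\eqref{R_prop}. Given a parameter $m\in\{0,\dots,L\}$, the survival probabilities are
$$p_l=\tfrac1{30}\min(q_0,\dots,q_l)\ \text{ for }l\le m,\qquad p_l=4^{m-l}p_m\ \text{ for }l>m.$$
Let $\ell$ be a tangent at $\widehat x_m$, chosen as a measurable function of~$\widehat x_m$. Let $g$ be its slope and $f=h-\ell$. We set $G_{m-1}=0$ and
$$G_l=f(\widehat y_l)-f(\widehat x_l)+g\cdot\widehat\mu_l,\qquad m\le l\le L,$$
and we denote by $D_l$ the projection of $G_l-G_{l-1}$ on the interval $[-90\cdot2^{m-l}p_m,\,90\cdot2^{m-l}p_m]$. With an independent uniform variable $U$ on $[0,1]$, our basic estimator is
\begin{equation}\label{def_Z}
Z_m=\sum_{l=m}^L\frac{D_l}{p_l}\,\ind_{U\le p_l}.
\end{equation}
Most levels are never simulated. Indeed, we draw $U$ first. A level $l\in\{1,\dots,m\}$ is then needed only if $U\le p_{l-1}$, and a level $l>m$ only if $U\le p_l$. With $\pi_l=\E[\min(q_0,\dots,q_l)]/30$, the expected cost of $Z_m$ is thus at most
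\begin{equation}\label{cost_Z}
CK_0\Big(1+\sum_{l=1}^m4^l\pi_{l-1}+L4^m\pi_m\Big).
\end{equation}

The final estimator does not require choosing~$m$. Let $\alpha\in(0,1/2]$ and $\Lambda=\log(1/(\alpha\delta))$. For each~$m$, we consider the following procedure, with large enough constants~$C$.
\begin{enumerate}
\item Make $\lceil C\Lambda/\delta\rceil$ independent runs of~\eqref{def_Z}, and let $\widehat\pi$ be the frequency of the event $\{U\le p_m\}$.
\item Return the median of $\lceil C\Lambda\rceil$ empirical means, each made of $\lceil CL(2\widehat\pi+\delta)/\delta^2\rceil$ new independent copies of~$Z_m$.
\end{enumerate}
We run these $L+1$ procedures in turn, one unit of cost at a time, and we define $\widehat I_{s,t}$ as the output of the first one to finish.

\begin{proposition}\label{prop_incr}
Under (A.1), we have $\Pb(|\widehat I_{s,t}-(I_t-I_s)|>\delta)\le\alpha$, and the expected cost of $\widehat I_{s,t}$ is at most $C\Lambda^5\delta^{-2}$. This also holds for $s=0$, with $Y_0=0$ and $I_0=h(0)$. If besides $s\ge1$ and (A.2) and (A.3) hold, the expected cost is at most
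\begin{equation}\label{cost_incr}
CA^2\Lambda^5\,\big(\Delta(s,t)+\delta\big)^{1-\theta}\,\delta^{-2}.
\end{equation}
\end{proposition}

This proposition relies on the next two lemmas, which are proved in Appendices~\ref{App_convex} and~\ref{App_Z}. The first one is the key point. The tangent in the definition of $R_a$ may be chosen after seeing~$\zeta_t$, and yet the mean of $R_a$ is controlled by the increment.

\begin{lemma}\label{lem_R}
Under (A.1), we have for all $a>0$
$$\E[R_a(\zeta_s,\zeta_t)]\le2(P+1)\big(I_t-I_s+\E[|\mu|]\big)+(2P+5)\,\E[\omega_{2a}(\zeta_s)]+\E[\omega_a(\zeta_t)].$$
\end{lemma}

\begin{lemma}\label{lem_Z}
Under (A.1), we have for all $l,m\in\{0,\dots,L\}$
$$|\E[Z_m]-(I_t-I_s)|\le\frac\delta2,\qquad \E[Z_m^2]\le CL\pi_m,\qquad \pi_l\le\E\big[R_{4a_l}(\zeta_s,\zeta_t)+|\mu|+v\big]+a_l^2+\delta.$$
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop_incr}]
Let us fix~$m$. The event $\{U\le p_m\}$ has probability~$\pi_m$. If $\pi_m>\delta$, Chernoff's bound gives $\Pb(\widehat\pi<\pi_m/2)\le e^{-C\Lambda/8}$. Hence $\pi_m\le2\widehat\pi+\delta$ outside an event of probability at most $\alpha/(2L+2)$. When this inequality holds, Lemma~\ref{lem_Z} and Chebyshev's inequality show that each empirical mean is within $\delta/2$ of $\E[Z_m]$ with probability at least~$3/4$. By Hoeffding's inequality, so is their median, outside an event of probability at most $\alpha/(2L+2)$. Thus, with probability at least $1-\alpha$, all the $L+1$ procedures have an error at most~$\delta$, and it does not matter which one finishes first.

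Procedure $m$ makes on average at most $C\Lambda L(\pi_m+\delta)\delta^{-2}$ runs, and the runs of its second step are independent of their number. The total cost is at most $L+1$ times the cost of any given procedure. Taking $m=0$ and using~\eqref{cost_Z} and $K_0,L\le C\Lambda$, we get the bound $C\Lambda^5\delta^{-2}$.

This implies~\eqref{cost_incr} when $\bar\Delta:=\Delta(s,t)+\delta\ge1$, so we assume that $\bar\Delta<1$. Lemmas~\ref{lem_R} and~\ref{lem_Z}, together with (A.2), (A.3) and~\eqref{Delta_prop}, give
\begin{equation}\label{pi_bound}
\pi_l\le C\big(\bar\Delta+Aa_l^{1+\eta}\big).
\end{equation}
Since $a_L<\delta$, there is $m<L$ such that $\bar\Delta\le a_m^{1+\eta}\le4\bar\Delta$. For this~$m$, we have $\pi_l+\delta\le CAa_l^{1+\eta}$ for all $l\le m$. The expected cost~\eqref{cost_Z} of one run is then at most $CAK_0La_m^{\eta-1}$, and the expected number of runs is at most $CA\Lambda La_m^{1+\eta}\delta^{-2}$. We conclude by noting that $a_m^{2\eta}\le4\bar\Delta^{\frac{2\eta}{1+\eta}}=4\bar\Delta^{1-\theta}$.
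\end{proof}

\subsection{The estimator of the whole curve}

Let $T\ge2$ and $\varepsilon\in(0,1/2]$. We use the estimators $\widehat I_{s,t}$, with independent samples and with
$$H=\lceil\log_2T\rceil,\qquad\delta=\frac{\varepsilon}{2(H+4)},\qquad\alpha=\frac{\varepsilon^2}{16T}.$$
We consider the binary tree of intervals with root $[1,T]$, in which $[s,t]$ has the children $[s,u]$ and $[u,t]$, with $u=\lfloor(s+t)/2\rfloor$, when $t-s\ge2$. It has depth at most $H$ and fewer than $2T$ nodes. We compute $\widehat I_{0,1}$ and visit the root. Visiting $[s,t]$ means computing $\widehat I_{s,t}$, and then visiting both children if
$$t-s\ge2\quad\text{and}\quad\widehat I_{s,t}+2(b_t-b_s)>2\delta.$$
For a date $u<T$, let $[s,t]$ be the smallest visited interval with $s\le u<t$. The left siblings of this interval and of its ancestors have all been visited, and they partition $[1,s]$. We define $\widehat I_u$ as $h(0)+\widehat I_{0,1}$ plus the sum of their estimates. We also set $\widehat I_T=h(0)+\widehat I_{0,1}+\widehat I_{1,T}$. Last, we project all these values on $[h(0)-1,h(0)+1]$.

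\begin{theorem}\label{thm_upper}
Under (A.1) and (A.2), we have
$$\E\Big[\max_{1\le t\le T}|\widehat I_t-I_t|^2\Big]\le\varepsilon^2.$$
The estimator does not depend on $\eta$ or~$A$. For every $\eta\in[0,1]$ and $A\ge 1$ such that (A.3) holds, its expected cost is at most
$$CA^2\,V^{1-\theta}\min(T,V/\varepsilon)^\theta\,\varepsilon^{-2}\log^9(T/\varepsilon),\qquad\theta=\frac{1-\eta}{1+\eta}.$$
In particular, it is at most $CA^2V\varepsilon^{-2}\log^9(T/\varepsilon)$ when $\eta=1$.
\end{theorem}

\begin{remark}\label{Rk_max}
Let $h(x)=\max_px_p$ with $P\ge2$, and let $\mathrm{gap}(x)$ be the difference between the two largest coordinates of~$x$. Then $\omega_a(x)=(a-\mathrm{gap}(x))^+$, so (A.3) holds if $\Pb(\mathrm{gap}(\zeta_t)<a)\le Aa^\eta$. The gap is one of the numbers $|x_p-\max_{q<p}x_q|$. Thus, (A.3) follows from a uniform bound on $\E[|\zeta^p_t-\max_{q<p}\zeta^q_t|^{-\eta}]$, which is the condition of~\cite{ACI} for conditional variances bounded above and below. That integral typically diverges for $\eta=1$, while (A.3) with $\eta=1$ only needs a bounded density for the gap. Besides, $R_a$ is explicit:
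$$R_a(x,y)=\max\big\{(z_q-z_p+a)^+:\ z\in\{x,y\},\ q\ne p,\ x_p\ge h(x)-a\big\}.$$
\end{remark}

\begin{remark}\label{Rk_density}
For any $h$ as in (A.1), the integral of $h(x+ae_p)+h(x-ae_p)-2h(x)$ with respect to $x_p$ is at most~$2a^2$. Hence (A.3) holds with $\eta=1$ when the $\zeta_t$ have uniformly bounded densities. If $\nabla h$ is $\eta$-H\"older, (A.3) holds for every law of~$\zeta_t$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
With probability at least $1-2T\alpha=1-\varepsilon^2/8$, all the computed estimates have an error at most~$\delta$. On this event, $|\widehat I_T-I_T|\le2\delta$ and, with the above notation, $|\widehat I_u-I_s|\le(H+1)\delta$. If $u>s$, then $t-s\ge2$ and the interval $[s,t]$ was not split, so that $\Delta(s,t)\le3\delta$. By~\eqref{Delta_prop}, we get $|I_u-I_s|\le\Delta(s,u)\le3\delta$. All the errors are therefore at most $(H+4)\delta=\varepsilon/2$. Since they are always at most~$2$, the mean square of their maximum is at most $\varepsilon^2/4+\varepsilon^2/2$.

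We turn to the cost. We call an interval active if it is the root or if its parent satisfies $\Delta>\delta$. This notion is deterministic. The function $\Delta$ is nonnegative and additive, and $\Delta(1,T)\le2V$. The number $n$ of active intervals at a given depth thus satisfies $n\le\min(T,4V/\delta)$, and by concavity the sum over these intervals satisfies
$$\sum\big(\Delta(s,t)+\delta\big)^{1-\theta}\le n^\theta(2V+n\delta)^{1-\theta}\le\min(T,4V/\delta)^\theta(6V)^{1-\theta}.$$
An inactive interval is visited only if the estimate of its parent has an error larger than~$\delta$. This has probability at most~$\alpha$ and is independent of the samples of the interval itself. By Proposition~\ref{prop_incr}, the total expected cost is at most
$$CA^2\Lambda^5\delta^{-2}\Big((H+1)V^{1-\theta}\min(T,V/\delta)^\theta+1+2T\alpha\Big).$$
The claim follows since $\Lambda$, $H$ and $\varepsilon/\delta$ are at most $C\log(T/\varepsilon)$.
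\end{proof}

\begin{remark}
The sequence $(b_t)$ is only used to stop the bisection. If $T\le V/\varepsilon$, we can visit all the intervals, and the same proof applies. The estimator then needs no information on the model beyond~(A.1).
\end{remark}

\subsection{Optimality among nested Monte-Carlo estimators}

We call \emph{nested estimator} any algorithm of the following kind. At each step, it draws a new primary scenario, or it selects a stored primary scenario and a date, draws a secondary scenario from that date and reads $(Y_1,\dots,Y_T)$ on it. It may also read these values on a primary scenario. Its choices, its stopping rule and its output are arbitrary functions of the values read so far and of an independent random seed. This class contains the nested, multilevel and adaptive multilevel estimators of~\cite{ACI,BrDuMo,GiGo,GiHA,GoJu}, as well as ours.

\begin{theorem}\label{thm_nested}
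Let $P=1$ and $h(x)=\max(x,0)$. There are absolute constants $A_0,c>0$ such that the following holds for all $\eta\in[0,1]$, $1\le V\le T$ and $0<\varepsilon\le c$. Suppose that a nested estimator satisfies
\begin{equation}\label{weak_crit}
\max_{1\le t\le T}\E\big[|\widehat I_t-I_t|^2\big]\le\varepsilon^2
\end{equation}
for all the models that satisfy (A.1)--(A.3) with $A=A_0$ and $1+b_T-b_1\le V$. Then, for one of these models, it draws on average at least $c\,\mathcal C$ secondary scenarios, where $\mathcal C$ is given by~\eqref{def_cost}.
\end{theorem}

\begin{proof}
\emph{One block.} Let $n\ge1$ and $k=\lceil n^\eta\rceil$. We divide the dates $1,\dots,kn$ into $k$ windows of $n$ consecutive dates. We take independent variables: $\tau$ uniform on $\{1,\dots,kn\}$, $\chi$ uniform on $\{0,1\}$, fair signs $\beta_t$ and standard normal variables~$N_t$. For parameters $\lambda_t\in[1,2]$, we set $S_t=\lambda_t\beta_t+N_t$. Given all these variables, the loss $Y$ is a sign with mean $1/2$ if $\chi=0$, and with mean $\beta_\tau/2$ if $\chi=1$. It is the same for all the dates of the block. The information at date~$t$ consists of:
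\begin{itemize}
\item the window that contains $\tau$, and also $\chi$ if this window starts at or before~$t$;
\item $S_u$ for $u\le t$, and $(\beta_u,\ind_{\tau=u})$ for $u<t$.
\end{itemize}
Let $r_t$ be the number of dates $u\ge t$ in the window of~$t$. Let $E_t$ be the event that $\chi=1$ and that $\tau$ is one of these dates. We have $\Pb(E_t)=r_t/(2kn)$ and
$$\zeta_t=\frac{\tanh(\lambda_tS_t)}{2r_t}\quad\text{on }E_t.$$
Outside $E_t$, $\zeta_t$ belongs to $\{1/4,1/2,-1/2\}$ and does not depend on the parameters. For $a\le1/4$, we get $\Pb(|\zeta_t|<a)\le k^{-1}\min(1,Cna)\le Ca^\eta$. Since $\omega_a(x)=(a-|x|)^+$, (A.3) holds with an absolute constant~$A_0$. Moreover, $\E[|\tanh(\lambda_tS_t)|]=\E[\beta_t\,\mathrm{sign}(S_t)]=2\mathcal N(\lambda_t)-1$, where $\mathcal N$ is the standard normal distribution function. Thus,
$$I_t=\frac{\mathcal N(\lambda_t)}{4kn}+\text{a term that does not depend on the parameters.}$$
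There is therefore an absolute constant $C_1$ such that raising $\lambda_t$ from $1$ to $1+C_1kn\varepsilon$ increases $I_t$ by at least~$8\varepsilon$, provided that $C_1kn\varepsilon\le1$.

\emph{Several blocks.} Let $V'=1+\lfloor(V-1)/6\rfloor\in[V/7,V]$ and $T'=\min(T/V',1/(C_1\varepsilon))\ge1$. We take for $n$ the largest integer such that $n\lceil n^\eta\rceil\le T'$. Then $n^{1+\eta}\ge T'/8$ and $n/k\ge c(T')^\theta$. We place $V'$ independent blocks one after the other, and $Y_t$ is the loss of the block that contains~$t$. Nothing is known about a block before it starts, and its variables $\tau,\chi,\beta_u$ are all known after it ends. The remaining dates, if any, keep the loss of the last block. Assumption~(A.2) holds with a sequence $(b_t)$ that increases by $6$ at each new block, so that $1+b_T-b_1\le V$.

\emph{Change of measure.} In the reference model, all the parameters equal~$1$. For a date $t$ with $r_t\ge n/2$, the alternative model has $\lambda_t=1+C_1kn\varepsilon$ instead. By~\eqref{weak_crit} and Chebyshev's inequality, $\widehat I_t$ distinguishes the two models with error probabilities at most~$1/16$. By Pinsker's inequality, the Kullback--Leibler divergence between the two laws of the observations is at least~$1$.

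To bound it from above, we condition on the variables $\tau,\chi,\beta_u,N_u,Y$ of the primary scenarios, whose law is the same in both models. A secondary scenario then returns independent signs, one for each block, with means in $[-1/2,1/2]$. These means are the same in both models, except for one of them when the scenario starts from date~$t$. With $z=\lambda^2\beta_t+\lambda N_t$ and $\lambda\in[1,2]$, we have
$$|\partial_\lambda\tanh(z)|=\frac{|\lambda\beta_t+z/\lambda|}{\cosh^2(z)}\le3.$$
That mean thus changes by at most $3C_1k\varepsilon$. By the chain rule, the divergence is at most $Ck^2\varepsilon^2\,\bar n_t$, where $\bar n_t$ is the expected number of secondary scenarios drawn from date $t$ in the reference model. Hence $\bar n_t\ge c(k\varepsilon)^{-2}$. There are at least $V'kn/2$ such dates, and we obtain $\sum_t\bar n_t\ge cV'(n/k)\varepsilon^{-2}\ge c\,\mathcal C$.
\end{proof}

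\subsection{Lower bounds for arbitrary estimators}

One may hope to do better by branching the secondary scenarios again, by reusing random numbers or by regressing on the scenarios. We now allow all of this. We take $X$ uniform on $\{1,\dots,D\}^{T+1}$ and $Y_t=F(X)$ for all~$t$, where $F$ is an unknown function with values in $[-1,1]$. Thus $P=1$ and $V=1$. An \emph{arbitrary estimator} knows $D$ and evaluates $F$ at points of its choice, adaptively and with a random seed. Its cost on a class of models is the supremum, over the pairs $(D,F)$ of the class, of the expected number of evaluations.

\begin{theorem}\label{thm_general}
\begin{enumerate}[label=(\roman*)]
\item Let $h(x)=\max(x,0)$ and $\eta\in[0,1)$. There are $A,\kappa>0$, depending only on~$\eta$, with the following property. For every small enough~$\varepsilon$, there is $T\le1/\varepsilon$ such that any estimator satisfying~\eqref{weak_crit} on the class defined by (A.3) has cost at least $\varepsilon^{-2-\kappa}$.
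\item Let $h(x)=\ind_{x>0}$. There are absolute constants $A,c>0$ with the following property. For $\varepsilon\le c$ and $T\le c\varepsilon^{-2}$, any estimator satisfying~\eqref{weak_crit} on the class defined by $\Pb(|\zeta_t|\le a)\le Aa$, for all $t$ and $a>0$, has cost at least $cT\varepsilon^{-2}/\log^2(\varepsilon)$.
\end{enumerate}
\end{theorem}

For comparison, one date costs $O(\varepsilon^{-2}\log^2(\varepsilon))$ in case~(i) by~\cite{ACI}. The same rate is obtained for one loss probability in~\cite{GiHA}, under a density assumption near the threshold.

Both parts use a recursive noisy majority vote. Let $\nu$ be a positive multiple of~$4$, $N=\nu^2$ and $\psi(S)=\frac12\max(-1,\min(1,S/\nu))$. A gate receives $N$ signs with sum~$S$ and returns a sign with mean~$\psi(S)$, by using its own noise, which is uniform on $\{1,\dots,4\nu\}$. We form a complete $N$-ary circuit of such gates with height~$J$. Its inputs $\beta_0,\dots,\beta_{N^J-1}$ are independent fair signs, numbered from left to right, and its output is~$\beta^*$. Let $\mathcal G_i$ be the $\sigma$-field generated by $\beta_0,\dots,\beta_{i-1}$ and by the noises of the gates that depend on these inputs only. For a number $d\in(0,1]$ fixed below, the loss is
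$$Y=(\beta^*-d/2)/2.$$
Given indices $i_1<\dots<i_T$, \emph{model~$0$} has $\F_t=\mathcal G_{i_t}$ for $1\le t\le T$. \emph{Model~$t$} is the same, except that $\beta_{i_t}$ is revealed at date $t$ rather than $t+1$. The next lemma, proved in Appendix~\ref{App_tree}, shows that the work needed to detect this change cannot be shared between the dates.

\begin{lemma}\label{lem_tree}
Suppose that, for each~$t$, the values of $I_t$ in model~$0$ and model~$t$ differ by at least~$8\varepsilon$. Consider the class of pairs $(D,F)$ for which $(\zeta_1,\dots,\zeta_T)$ has the same law as in one of the models $0,\dots,T$. Any estimator that satisfies~\eqref{weak_crit} on this class has cost at least $cTN^J/(J\log N)^2$, where $c$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_general}]
We fix an even integer $k_0\ge2$. An index $i$ is admissible if its digits $k_1,\dots,k_J$ in base~$N$, starting from the most significant one, are even and belong to $[k_0,N/2]$. We first describe $M=\E[\beta^*|\mathcal G_i]$ and $M'=\E[\beta^*|\mathcal G_i,\beta_i]$ for such an index.

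Let $\sigma_J=\beta_i,\sigma_{J-1},\dots,\sigma_0=\beta^*$ be the signs on the path from input $i$ to the output. The gate that produces $\sigma_{j-1}$ receives $k_j$ earlier signs with a $\mathcal G_i$-measurable sum~$S_j$, then~$\sigma_j$, and then later signs with sum~$S'_j$. The signs in all these sums are independent and fair. The function $\varphi_j(S)=\E[\psi(S+S_j')]$ is odd and nondecreasing. For $1\le S\le\nu$, it satisfies
\begin{equation}\label{phi_low}
\varphi_j(S)=\tfrac12\E[\psi(S_j'+S)-\psi(S'_j-S)]\ge\frac{S}{4\nu}\,\Pb(|S_j'|\le\nu)\ge c_0\frac S\nu,
\end{equation}
for an absolute constant $c_0\in(0,1)$, since $S'_j$ has at most $\nu^2$ terms. We set $\rho=c_0/\nu$ and $d=\rho^J$. The conditional means $u_j$ of the $\sigma_j$ satisfy
$$u_{j-1}=\tfrac{1+u_j}2\,\varphi_j(S_j+1)+\tfrac{1-u_j}2\,\varphi_j(S_j-1),$$
with $u_J=0$ for $M$ and $u_J=\beta_i$ for~$M'$. If $S_j=0$, then $u_{j-1}=u_j\varphi_j(1)$. Otherwise $|S_j|\ge2$, so $u_{j-1}$ has the sign of $S_j$ and $|u_{j-1}|\ge\varphi_j(|S_j|-1)\ge\rho$. We deduce the following facts.
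\begin{enumerate}[label=(\alph*)]
\item If $j$ is the first index with $S_j\ne0$, then $M$ and $M'$ have the sign of $S_j$, and $|M|,|M'|\ge\rho^j$.
\item If all the $S_j$ vanish, then $M=0$ and $\beta_iM'\ge d$. This event has probability $m_i=\prod_jm(k_j)$, where $m(k)=\binom k{k/2}2^{-k}\in[\frac12k^{-1/2},k^{-1/2}]$.
\end{enumerate}
In particular, $\zeta=(M-d/2)/2$ satisfies $|\zeta|\ge\max(d,|M|)/4$, and similarly for $\zeta'=(M'-d/2)/2$.

\emph{Proof of (i).} We take for $k_0$ the smallest even integer that is at least~$\rho^{-2\eta}$. The event $\{|\zeta|<a\}$ is empty if $4a\le d$. If $\rho^{j+1}<4a\le\rho^j$ with $0\le j<J$, it forces $S_1=\dots=S_j=0$, and so has probability at most $k_0^{-j/2}\le\rho^{\eta j}\le(4a/\rho)^\eta$. This last bound is obvious if $4a>1$, and the same argument applies to~$\zeta'$. Thus (A.3) holds with $A=4/\rho$ in all the models built from admissible indices. By~(b), and by the conditional Jensen inequality outside the event of~(b), we also have
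\begin{equation}\label{gap_i}
\E[h(\zeta')]-\E[h(\zeta)]\ge m_id/8.
\end{equation}

Let $\Sigma$ be the sum of $m(k)^2$ over the even $k\in[k_0,N/2]$. Since $m(k)^2\ge1/(4k)$, $k_0\le c_0^{-2}N^\eta+2$ and $\eta<1$, we have $\Sigma\to\infty$ as $N\to\infty$. We fix $N$ such that $c_0^2\Sigma\ge4$. The weights $m_i^2/\Sigma^J$ define a probability on the admissible indices, under which the digits are i.i.d. By Chebyshev's inequality, there are $\lambda,C'>0$, independent of~$J$, such that the indices with $|\log m_i+\lambda J|\le C'\sqrt J$ have total weight at least~$1/2$. We take them as $i_1<\dots<i_T$, and we set
$$\underline m=e^{-\lambda J-C'\sqrt J},\qquad\varepsilon_J=\underline m\,d/64.$$
Then $T\underline m^2\ge\frac12\Sigma^Je^{-4C'\sqrt J}$, and each difference~\eqref{gap_i} is at least $8\varepsilon_J$. These differences are mean increments, over disjoint intervals, of a submartingale with values in $[0,1]$, which gives $T\le1/\varepsilon_J$. For $\varepsilon\le\varepsilon_J$, Lemma~\ref{lem_tree} and the identity $N^Jd^2=c_0^{2J}$ show that the cost is at least
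$$\frac{c\,(c_0^2\Sigma)^Je^{-4C'\sqrt J}}{(J\log N)^2}\,\varepsilon_J^{-2}\ge2^J\varepsilon_J^{-2}$$
when $J$ is large. The sequence $(\varepsilon_J)$ decreases to~$0$ and $\varepsilon_J/\varepsilon_{J+1}$ is bounded, so $2^J\ge\varepsilon_J^{-2\kappa}$ for some $\kappa>0$. It remains to choose $J$ such that $\varepsilon_{J+1}<\varepsilon\le\varepsilon_J$.

\emph{Proof of (ii).} We take $J=1$ and $k_0=N/4$, where $\nu$ is the largest multiple of $4$ such that $\nu\le1/(32\varepsilon)$. There are at least $N/8\ge c\varepsilon^{-2}$ admissible indices, and we choose $T$ of them. The above estimates give $|\zeta|,|\zeta'|\ge c\min(1,(1+|S_1|)/\nu)$, and each value of $S_1$ has probability at most $2/\nu$. Hence $\Pb(|\zeta|\le a)$ and $\Pb(|\zeta'|\le a)$ are at most $Aa$ for an absolute constant~$A$. By (a) and~(b),
$$\Pb(\zeta'>0)-\Pb(\zeta>0)=m_i/2\ge1/(4\nu)\ge8\varepsilon,$$
and Lemma~\ref{lem_tree} gives the claim.
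\end{proof}

\section{Calculation of the SCR with the Standard Formula at all dates}\label{Sec_SCR}

\subsection{The variation of the losses in time}

We give two situations in which $V$ does not grow with the number of dates.

First, let $Y_t=\sum_{u>t}c_u$, where the $c_u$ are the discounted cash flows of $P$ portfolios. They may depend on the whole scenario in any way. Since $|Y_t-Y_s|\le2$, (A.2) holds as soon as $b_t-b_{t-1}\ge3\E[|c_t|]$. Thus $V$ is controlled by the total expected size of the cash flows. With $h(x)=\max(x,0)$, this covers the expected exposure profile.

Second, we consider shocks applied at the date of calculation, as in~\cite{ACI}. Let $\xi$ be a diffusion on $[0,1]$ that starts from a fixed point. Its state may include reserves and other running quantities. The shock $p$ at time $u$ replaces the state by $\varsigma^p(\xi_u)$ and modifies the coefficients from then on, with the same Brownian motion. We denote the shocked path by $\xi^{p,u}$, identify date $t$ with time $t/T$, and set
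$$Y^p_t=F(\xi_1)-F(\xi_1^{p,t/T}).$$
We assume that $|F|\le1/(2P)$, and that $F$, the maps $\varsigma^p$ and all the coefficients are smooth with bounded derivatives. For $u<u'$, both $\xi^{p,u}_{u'}$ and $\xi^{p,u'}_{u'}=\varsigma^p(\xi_{u'})$ are within $O(\sqrt{u'-u})$ of $\varsigma^p(\xi_u)$ in~$L^2$. The two paths solve the same equation after~$u'$, so Gronwall's lemma gives $\E[|Y_t-Y_s|^2]=O((t-s)/T)$. Besides, at time $u=t/T$ we have $\zeta^p_t=w(u,\xi_u)-w^p(u,\varsigma^p(\xi_u))$, where $w$ and $w^p$ are the smooth solutions of the backward Kolmogorov equations. It\^o's formula gives $\E[|\E[Y_t-Y_s|\F_s]|]=O((t-s)/T)$. Therefore (A.2) holds with $b_t$ proportional to~$t/T$.

The management rules of the ALM model used in~\cite{ACI} are not smooth. For such a model, $V$ has to be bounded separately. Theorem~\ref{thm_nested} shows that some condition of this kind is necessary: when $V$ is of order~$T$, nested estimators gain nothing from treating the dates together.

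\subsection{The modules of the standard formula}

The interest rate module corresponds to $h(x)=\max(x_1,x_2,0)$, where $x_1$ and $x_2$ are the losses under the upward and downward shocks. Suppose that the gap between the two largest of the numbers $\zeta_t^1$, $\zeta_t^2$ and $0$ has a density that is bounded uniformly in~$t$. By Remark~\ref{Rk_max} and Theorem~\ref{thm_upper}, the curve $t\mapsto\E[SCR^{int}_t]$ then costs $V\varepsilon^{-2}$ up to logarithms. Since the error is uniform in~$t$, the same run gives the peak of the curve and all its weighted averages. A nonnegative $\F_t$-measurable weight $\phi_t$, such as a discount factor or a change of probability, can be included because $\phi_th(\zeta_t)=h(\E[\phi_tY_t|\F_t])$. The assumptions then bear on~$\phi_tY_t$.

The market module has the form
$$SCR^{mkt}=\sqrt{(SCR^{eq})^2+(SCR^{int})^2+2\varrho\,SCR^{eq}\,SCR^{int}}.$$
For a fixed $\varrho\in[0,1]$, it is a convex $1$-Lipschitz function of the three conditional losses, so Theorem~\ref{thm_upper} and Remark~\ref{Rk_density} apply. However, the regulation takes $\varrho=1/2$ when the downward shock dominates and $\varrho=0$ otherwise. The numerical experiments of~\cite{ACI} found that this discontinuity has little effect at a given date. In the worst case, it prevents any substantial sharing between the dates. Indeed, up to a scaling factor, let the equity and upward losses equal~$1$ and the downward loss equal $1+z$. Then
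$$SCR^{mkt}=\sqrt2+(\sqrt3-\sqrt2)\,\ind_{z>0}+\Big(\sqrt{3+3z^++(z^+)^2}-\sqrt3\Big).$$
We take $z=\zeta_t$ in the models of Theorem~\ref{thm_general}~(ii). The last term is convex in~$z$, so its mean does not decrease from model~$0$ to model~$t$. The expected SCR thus increases by at least $(\sqrt3-\sqrt2)/(4\nu)$, and the lower bound $cT\varepsilon^{-2}/\log^2(\varepsilon)$ also holds for the curve $t\mapsto\E[SCR_t^{mkt}]$.

\appendix

\section{Technical proofs for Theorems~\ref{thm_upper} and~\ref{thm_general}}\label{App}

\subsection{Preliminary results on convex functions}\label{App_convex}

We use a classical result of Minkowski (see~\cite[\S34]{BoFe}). If $K\subset\R^P$ is a nonempty compact convex set and $\bar g$ is its centroid in its affine hull, then $\bar g-(g-\bar g)/P\in K$ for every $g\in K$. Since $\bar g$ is a convex combination of this point and of~$g$, with weight $1/(P+1)$ on~$g$, every affine function $\Gamma$ that is nonnegative on $K$ satisfies
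\begin{equation}\label{centroid}
\max_K\Gamma\le(P+1)\Gamma(\bar g).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem_R}]
Let $x,y\in\R^P$, and let $\ell\le h$ be affine. The function $f=h-\ell$ is convex and nonnegative, and it has the same second differences as~$h$. Its maximum on $B(x,a)$ is attained at a vertex $x\pm ae_p$, so that
\begin{equation}\label{sup_ball}
\max_{B(x,a)}f\le\max_p\{f(x+ae_p)+f(x-ae_p)\}=2f(x)+\omega_a(x).
\end{equation}
Suppose now that $\ell$ is tangent at $x'\in B(x,a)$. Let $\ell_0$ be a tangent at~$x$, and let $x''=2x'-x\in B(x,2a)$. Since $\ell_0(x')\le h(x')=\ell(x')$, we have
$$h(x)-\ell(x)=2(\ell_0-\ell)(x')+(\ell-\ell_0)(x'')\le(h-\ell_0)(x'')\le\omega_{2a}(x),$$
where the last step is~\eqref{sup_ball} for~$\ell_0$. We set $\Gamma(g,z)=h(z)-h(x)+\omega_{2a}(x)-g\cdot(z-x)$. The slope $g$ of $\ell$ then satisfies $0\le(h-\ell)(z)\le\Gamma(g,z)$ for all~$z$. It thus belongs to
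$$K=\{g\in\R^P:\ \Gamma(g,z)\ge0\text{ for all }z\in\R^P\}.$$
This is a nonempty compact convex subset of $[-1,1]^P$ that depends on $x$ and~$a$, but not on~$y$. Let $\bar g$ be its centroid. By~\eqref{centroid}, $(h-\ell)(y)\le(P+1)\Gamma(\bar g,y)$. Using~\eqref{sup_ball} at $x$ and at~$y$, and $\omega_a\le\omega_{2a}$, we get
$$R_a(x,y)\le3\omega_{2a}(x)+2(P+1)\Gamma(\bar g,y)+\omega_a(y).$$
We take $x=\zeta_s$ and integrate in $y$ with respect to the conditional law of $\zeta_t$ given~$\F_s$. Since $\bar g$ is then fixed, the integral of $\Gamma(\bar g,y)$ is at most $\E[h(\zeta_t)|\F_s]-h(\zeta_s)+\omega_{2a}(\zeta_s)+|\mu|$. It remains to take the expectation.
\end{proof}

\subsection{Multilevel estimator of an increment}\label{App_Z}

\begin{proof}[Proof of Lemma~\ref{lem_Z}]
Let $\Omega_0$ be the event that, for all $l\in\{0,\dots,L\}$,
$$|\widehat x_l-x|\le a_l,\qquad|\widehat y_l-y|\le a_l,\qquad|\widehat\mu_l-\mu|+|\widehat v_l-v|\le\tfrac14\big(a_l\sqrt v+a_l^2\big).$$
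Given $\F_s$, the coordinates of $Y_t-Y_s$ and the variable $|Y_t-Y_s|^2$ are bounded by~$4$ and have variance at most~$4v$. By Bernstein's inequality, each of the corresponding empirical means has an error at most $C(\sqrt{vu/K_l}+u/K_l)$ with probability at least $1-2e^{-u}$. Hoeffding's inequality applies to $\widehat x_l$ and~$\widehat y_l$. If the constant in $K_0$ is large enough, a union bound gives $\Pb(\Omega_0^c)\le\delta/1000$.

\emph{Survival probabilities.} We set $r_l=|\mu|+v+a_l^2$ and $Q_l=R_{2a_l}(x,y)+r_l$. Since $\frac14(a_l\sqrt v+a_l^2)\le r_l/2$, we get from~\eqref{R_prop} that, on~$\Omega_0$,
$$Q_l\le q_l\le R_{4a_l}(x,y)+3r_l.$$
The upper bound gives the estimate on~$\pi_l$. Since $Q_l$ is nonincreasing in~$l$, the lower bound gives $Q_m\le30p_m$ on~$\Omega_0$.

\emph{Bias.} We define
$$G=f(y)-f(x)+g\cdot\mu=h(y)-h(x)-g\cdot(y-x-\mu).$$
The slope $g$ is a function of $\widehat x_m$, which is independent of $y$ given~$\F_s$. Since $\E[y-x-\mu|\F_s]=0$, we have $\E[G]=I_t-I_s$.

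On $\Omega_0$, $\ell$ is tangent at a point of $B(x,2a_m)$. Hence $f$ takes its values in $[0,R]$, with $R=R_{2a_m}(x,y)$, on the balls $B(x,2a_m)$ and $B(y,2a_m)$. By convexity along lines through~$x$, we have $|f(z)-f(x)|\le R|z-x|/(2a_m)$ on the first ball, and similarly on the second one. Besides, $|\widehat\mu_l-\mu|\le2^{m-l}r_m$ for $l\ge m$. It follows that
$$|G|\le Q_m\qquad\text{and}\qquad|G_l-G|\le2^{m-l}Q_m\quad\text{for }m\le l\le L.$$
Thus $|G_l-G_{l-1}|\le3\cdot2^{m-l}Q_m\le90\cdot2^{m-l}p_m$ for $m\le l\le L$. No projection is active on~$\Omega_0$, and $\sum_lD_l=G_L$ there. As $f$ is $2$-Lipschitz, we also have $|G_L-G|\le5a_L$ on~$\Omega_0$. Everywhere, $|\sum_lD_l|\le180$ and $|G|\le6$. Integrating first in~$U$, we get $\E[Z_m]=\E[\sum_lD_l]$, and therefore
$$|\E[Z_m]-(I_t-I_s)|\le5a_L+186\,\Pb(\Omega_0^c)\le\delta/2.$$

\emph{Second moment.} For $k\le l$, the integral in $U$ of $\ind_{U\le p_k}\ind_{U\le p_l}/(p_kp_l)$ is $1/p_k=4^{k-m}/p_m$. Hence
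\[\E[Z_m^2]\le90^2\,\E[p_m]\sum_{k,l=m}^L2^{-|k-l|}\le CL\pi_m.\qedhere\]
\end{proof}

\subsection{Arbitrary estimators}\label{App_tree}

The proof combines two classical ideas: the decay of information in a broadcasting process on a tree (see Evans et al.~\cite{EKPS}), and the splitting of a tree into heavy and light edges (Sleator and Tarjan~\cite{SlTa}).

\begin{proof}[Proof of Lemma~\ref{lem_tree}]
Let $\bar n$ be the cost of the estimator. We set $n=\lfloor32\bar n\rfloor$, $\Lambda=J\log N$ and $\gamma=\nu^{-J}$, so that $\gamma^{-2}=N^J$. We assume that $n\le c\,T\gamma^{-2}\Lambda^{-2}$ for a small constant~$c$ and derive a contradiction. Since $T\le N^J$, we have $n\le e^{2\Lambda}$.

\emph{Step 1: random functions $F$.} In each model, the vectors of inputs and noises revealed at the dates $1,\dots,T+1$ are independent and uniform on finite sets. Let $D$ be a multiple of the cardinalities of all these sets. We regard $\{1,\dots,D\}^{T+1}$ as the set of leaves of a $D$-ary tree. We label each node of depth $u$ with a value of the $u$-th vector, in such a way that all the values occur equally often among the children of any node. We define $F$ at a leaf as the loss computed from the labels of its branch. Every such $F$ belongs to the class. We choose the labelling uniformly at random.

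We interrupt the estimator after $n$ evaluations. By the inequalities of Markov and Chebyshev, it then distinguishes model $0$ from model~$t$ with error probabilities at most $1/32+1/16$. The two laws of the seed and the answers are thus at total variation distance at least~$13/16$. Only $n(T+1)$ labels are involved. As $D\to\infty$, the effect of sampling them with replacement instead of without replacement tends to zero, uniformly over estimators. We therefore fix a large~$D$, and from now on all the labels are independent and uniform. The corresponding laws $\Pb_0$ and $\Pb_t$ are at distance at least $3/4$ for every~$t$. We may assume that exactly $n$ distinct leaves are evaluated.

\emph{Step 2: choice of the date.} At any stage, let $n_z$ be the number of evaluated leaves below the node~$z$, and let
$$\mathcal L_t=\sum_{z\text{ of depth }t}\Big(n_z-\max_{w\text{ child of }z}n_w\Big).$$
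An evaluation increases $\mathcal L_t$ by $1$ or leaves it unchanged. At the end, we mark one child with maximal $n_w$ below each node. Passing to an unmarked child at least halves the number of leaves, so each evaluated leaf is below at most $\log_2n$ unmarked children. Hence $\sum_t\mathcal L_t\le3n\Lambda$. Let $\bar L=c_1\gamma^{-2}/\Lambda$, where $c_1$ is a small absolute constant fixed below. By Markov's inequality, if $c\le c_1/24$, there is a date~$t$ such that the final value of $\mathcal L_t$ satisfies
\begin{equation}\label{few_light}
\Pb_0(\mathcal L_t>\bar L)\le1/8.
\end{equation}
We fix this date. We call an evaluation light if it increases~$\mathcal L_t$, and heavy otherwise.

\emph{Step 3: information given by one evaluation.} We condition on the seed and on all the labels, except the copies of $\beta_{i_t}$ and of the noises of the $J$ gates above this input. These conditioning variables have the same law in both models. For a node $w$ of depth $t+1$, let $\beta_w$ be the value of $\beta_{i_t}$ on the branches through~$w$. In model~$0$, the $\beta_w$ are independent fair signs. In model~$t$, siblings share the same fair sign, and distinct families are independent. This is the only difference between the models.

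Given the $\beta_w$, the subtrees of the nodes $w$ are independent. In each of them, the copies of the signs $\sigma_J=\beta_w,\sigma_{J-1},\dots,\sigma_0$ form a Markov chain indexed by a tree of height~$J$. Its transition probabilities to $+1$ have the form $\frac12+\frac12\psi(S\pm1)$, with $S$ known. They belong to $[1/4,3/4]$ and differ by at most $1/(2\nu)$, so their log-odds differ by at most $8/(3\nu)$.

Consider a new leaf below~$w$. Given $\beta_w$ and the previous answers, the signs $\sigma_J,\dots,\sigma_0$ on its branch still form a Markov chain. By Bayes' formula, the conditioning adds the same number to the two log-odds of each transition. The logistic function is $\frac14$-Lipschitz, so the two transition probabilities now differ by at most~$1/\nu$. These differences multiply along the chain. The last transition is unchanged, because its noise belongs to the new leaf. Thus, the conditional probabilities $p_\pm$ of $\{\sigma_0=1\}$ given $\beta_w=\pm1$ satisfy
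\begin{equation}\label{weak_query}
p_\pm\in[1/4,3/4],\qquad|p_+-p_-|\le\gamma,
\end{equation}
whatever the previous answers.

Let $\lambda_w$ be half the log-likelihood ratio of $\beta_w=1$ against $\beta_w=-1$ for the answers obtained below~$w$. Let $\lambda'_w$ be the sum of these quantities over the siblings of~$w$. The conditional mean of $\beta_w$ is $u_w=\tanh(\lambda_w)$ in model~$0$, and $\tanh(\lambda_w+\lambda_w')$ in model~$t$. The Kullback--Leibler divergence between the two conditional laws of the next answer is therefore at most
\begin{equation}\label{one_KL}
C(p_+-p_-)^2\big(\tanh(\lambda_w+\lambda'_w)-\tanh(\lambda_w)\big)^2.
\end{equation}
Under $\Pb_0$, $u_w$ is a martingale with values in $[-1,1]$. If $p\in[1/4,3/4]$ denotes the conditional probability of $\{\sigma_0=1\}$, the conditional variance of its next increment is
\begin{equation}\label{one_var}
\upsilon=\frac{(p_+-p_-)^2(1-u_w^2)^2}{4p(1-p)}\le2\gamma^2.
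\end{equation}

By~\eqref{weak_query}, an answer changes $\lambda_w$ by at most~$2\gamma$, and under $\Pb_0$ the conditional mean of this change is at most $3\gamma^2$ in absolute value. We number the nodes $z$ of depth~$t$, and the children $w$ of each of them, in the order of their first visit. Whether an evaluation goes through a node with a given number and avoids its child with a given number is known before the answer. Azuma's inequality and a union bound over at most $n^3$ cases show that, with $\Pb_0$-probability at least~$7/8$,
\begin{equation}\label{azuma}
|\lambda'_w|\le C\big(\gamma\sqrt{r\Lambda}+\gamma^2r\big),\qquad r=n_z-n_w,
\end{equation}
at all stages and for all the visited nodes $w$ of depth $t+1$, with parent~$z$.

\emph{Step 4: total information.} We stop the estimator as soon as~\eqref{azuma} fails, or just before an evaluation that would make $\mathcal L_t>\bar L$. By~\eqref{few_light}, this happens with $\Pb_0$-probability at most~$1/4$. We bound the divergence between the laws of the stopped observations by summing~\eqref{one_KL} under~$\Pb_0$.

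There are at most $\bar L$ light evaluations, and they contribute at most $C\gamma^2\bar L$. For a heavy evaluation through $z$ and~$w$, the number $r=n_z-n_w$ is the number of earlier light evaluations through~$z$. If $w$ has not been visited, then $r=0$ and $\lambda'_w=0$. In all cases $r\le\bar L$, so~\eqref{azuma} gives $(\lambda'_w)^2\le C\gamma^2\Lambda r\le1$ when $c_1$ is small. It follows that $|\tanh(\lambda_w+\lambda'_w)-\tanh(\lambda_w)|\le C|\lambda'_w|(1-u_w^2)$. By~\eqref{one_var}, the contribution of this evaluation is at most $C\gamma^2\Lambda\,r\upsilon$. Exchanging the sums, we have
$$\sum_{\text{heavy evaluations}}r\upsilon\le\sum_{\text{light evaluations}}\ \ \sum_{\text{later evaluations through the same }z}\upsilon .$$
We claim that each inner sum has a conditional expectation at most $C$, given the past at the light evaluation. Since $\mathcal L_t\le\bar L$, at most $2\bar L+1$ evaluations through $z$ enter a child with $n_w\le\bar L$. They contribute at most $2\gamma^2(2\bar L+1)\le C$. For the same reason, at most one child of $z$ ever has $n_w>\bar L$. It is identified at a stopping time. From any later stopping time on, the conditional variances of the bounded martingale $u_w$ have an expected sum at most~$1$. This proves the claim.

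The total divergence is thus at most $C\gamma^2\Lambda\bar L=Cc_1$, which is at most $1/8$ when $c_1$ is small. By Pinsker's inequality, the stopped laws are at distance at most~$1/4$. For any event $E$ determined by the observations, we obtain
$$\Pb_0(E)\le\Pb_0(E,\text{ no stop})+\tfrac14\le\Pb_t(E,\text{ no stop})+\tfrac12\le\Pb_t(E)+\tfrac12.$$
This contradicts Step~1.
\end{proof}

\end{document}
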